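\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\wts}{\mathit{wts}}
\newcommand{\rts}{\mathit{rts}}
\newcommand{\pts}{\mathit{pts}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\spare}{\mathit{spare}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Square-Root Bound for Recycling Cacheline Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tardis coherence protocol tells the versions of a cacheline apart by
timestamps that are assumed never to overflow. We ask how wide the timestamps
must be to do this job forever, for $N$ sharers and without invalidations.
Consider deterministic schemes in which a copy keeps only its $w$-bit write
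timestamp, loads change only an $r$-bit field of the line, sharer identities
are ignored, and evictions are reported. We prove that $wr\ge N/4$, and that
$w,r=O(\sqrt{N\log N})$ suffice if stores may use a private table of $O(N)$
bits. If sharers instead have identities and keep permanent records, no table
is needed, and $O(\sqrt{N\log N})$ bits in the line and in each sharer suffice.
Either construction disproves the conjecture of Ellen, Gelashvili, Woelfel and
Zhu that signal detection for $N$ readers needs $2^N$ blackboard values.
\end{abstract}

\section{Introduction}

Tardis~\cite{tardis} keeps caches coherent without sharer lists or broadcasts.
Where a full-map directory~\cite{censier} spends $N$ bits per line to remember
which processors hold a copy, Tardis keeps an owner and two timestamps. Stores
set the write timestamp $\wts$, and loads leave it alone and update the read
timestamp $\rts$.

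Yu, Vijayaraghavan and Devadas~\cite{proof} proved Tardis sequentially
consistent, assuming that timestamps never overflow. One of their invariants
says that different stores to an address get different timestamps. The full
protocol relies on this to renew an expired lease: the L1 cache sends the
$\wts$ of its copy, and a match shows that the copy is still current.

With finitely many timestamps the invariant must fail. Renewal, however, only
needs each new timestamp to differ from those of the copies that still exist.
Even this is difficult, since a copy can sit in an L1 indefinitely and the L2
never asks about it. The obvious solutions, a bit per sharer or a reference
count per timestamp, give loads a field of $\Omega(N)$ bits to update. Must a
finite $\wts$ and $\rts$ together be as wide as the sharer list they replaced?

We show that the governing quantity is the \emph{product} of their widths $w$
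and $r$. We study deterministic schemes in which a copy carries only its
$\wts$, the L2 ignores sharer identities, and evictions are reported. Stores
may also use a private table, the \emph{ledger}, which loads neither read nor
write. Every such scheme has $wr\ge N/4$, however large its ledger
(Theorem~\ref{thm:lower}). With a ledger of $O(N)$ bits we attain
$wr=O(N\log N)$ for $r$ of any order between $\log N$ and $N$
(Theorem~\ref{thm:upper}). The best value of $w+r$ is therefore between
$\sqrt N$ and $O(\sqrt{N\log N})$.

If sharers have identities and keep their records permanently, the ledger can
be removed, leaving $O(\sqrt{N\log N})$ bits in the line and in each sharer
(Theorem~\ref{thm:noledger}). Some assumption on evictions is necessary: when
sharers may discard their records silently, as they do in Tardis, the line
needs $N/2$ bits (Theorem~\ref{thm:silent}).

These constructions also settle a conjecture in distributed computing. Deciding
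exactly whether a line has been written since one's last visit is the
\emph{signal detection problem} of Ellen, Gelashvili, Woelfel and
Zhu~\cite{signal}. They conjectured that it requires $2^N$ shared states. We
solve it, in their model and with no further assumption, using
$2^{O(\sqrt{N\log N})}$ states.

Our bounds concern the sizes of individual components. The total storage,
including the ledger or all the records, is not smaller than that of a full-map
directory. Also, our timestamps only distinguish the versions of one address.
That is enough for a sequentially consistent protocol
(Proposition~\ref{prop:sc}), but it does not reproduce the lease arithmetic of
Tardis.

Section~\ref{sec:scheme} defines the model and the recycling scheme, and
Section~\ref{sec:correct} proves the scheme correct. The lower bounds are in
Section~\ref{sec:lower}, and Section~\ref{sec:ledger} removes the ledger.
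Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and
open questions.

\section{Timestamp Recycling}\label{sec:scheme}

We state the problem in Section~\ref{sec:system}. The fields of our scheme are
introduced in Section~\ref{sec:components} and its rules in
Section~\ref{sec:rules}. Throughout, $N\ge2$ and logarithms are to base two.

\subsection{System Description}\label{sec:system}

We consider a single address, whose L2 line serves requests atomically and in
an arbitrary order. All rules are deterministic. The data value plays no role,
so the state of the line means its metadata.

\begin{definition}[Detector]
A detector consists of a line with finitely many states, a ledger, and sharers
$1,\dots,N$ with private records. A \emph{Store} reads and updates the line and
the ledger. A \emph{Check} by sharer $i$ reads and updates the line and the
record of $i$, and gives an answer. Unless it is the first Check by $i$, the
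answer must be ``changed'' if a Store has occurred since the previous Check by
$i$, and ``unchanged'' otherwise.
\end{definition}

This is the signal detection problem of~\cite{signal}. The line is their
blackboard, the sharers are their readers, and the ledger is the local memory
of their signaller. The next definition describes solutions that work like a
Tardis renewal.

\begin{definition}[Timestamp Scheme]
In a timestamp scheme, the line consists of a $w$-bit field $\wts$ and an
$r$-bit field $\rts$, where $w,r\ge1$. There is also a ledger. Initially no
copies exist, and at most $N$ exist at any time. There are three events.
\begin{itemize}
\item \emph{Fetch} creates a copy whose timestamp is the current $\wts$. It
updates $\rts$ as a function of $(\wts,\rts)$.
\item \emph{Return} destroys a copy with some timestamp $t$. It updates $\rts$
as a function of $(\wts,\rts,t)$.
\item \emph{Store} updates $\wts$, $\rts$ and the ledger as a function of all
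three.
\end{itemize}
After every Store, $\wts$ must differ from the timestamp of every existing
copy. We say that the Store \emph{issues} this value of $\wts$.
\end{definition}

Here $\rts$ is simply the field that loads may change, and it need not encode a
time. An eviction is a Return. A \emph{renewal} is a Return followed by a
Fetch.

The timestamp of a copy equals $\wts$ exactly when no Store has occurred since
its Fetch. Hence a timestamp scheme gives a detector whose line has $w+r$ bits.
A sharer fetches a copy in its first Check. In each later Check it compares its
timestamp with $\wts$ and then renews.

\subsection{System Components}\label{sec:components}

Fix an integer $g$ with $1\le g\le N$ and let $d=\lfloor N/g\rfloor+1$, so that
$dg>N$. A timestamp is a string of $d$ \emph{digits}. A digit is a pair $(e,c)$
of an \emph{epoch} $e\ge0$ and a \emph{slot} $c\in\{0,\dots,g+1\}$. We will
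prove that epochs never exceed $N$. The digits of the current $\wts$ are
written $(e_j,c_j)$.

The \emph{level} of a copy is the first position at which its timestamp differs
from $\wts$, or $d+1$ if there is none. Suppose that a copy has level $j\le d$
and that its $j$th digit is $(e,c)$. Its \emph{class} is $c$ if $e=e_j$, and is
$\bot$ otherwise. A \emph{row} is a vector of nonnegative integers indexed by
the $g+3$ classes, and $|K|$ denotes the sum of a row $K$.

Table~\ref{tab:components} lists the fields. Initially every digit is $(0,0)$,
every row is zero, $\cnt=0$ and $\tp=d+1$.

\begin{table}[ht]
\caption{Components of the Scheme.}\label{tab:components}
\centering\small
\begin{tabular}{|c|c|p{3.7in}|}
\hline
Component & Field & Meaning\\ \hline
$\wts$ & $(e_1,c_1),\dots,(e_d,c_d)$ & The current timestamp.\\ \hline
$\rts$ & $\cnt$ & The number of copies.\\
 & $\tp$ & The least level returned since the last Store ($d+1$ if none).\\
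 & $D$ & A row counting the Returns at level $\tp$ since that Store.\\ \hline
ledger & $K_1,\dots,K_d$ & Row $K_j$ counts the copies of level $j$ just after
the last Store.\\ \hline
\end{tabular}
\end{table}

\subsection{Scheme Specification}\label{sec:rules}

The ledger has reference counts for $d$ levels, but $\rts$ has room to report
on only one. The least level gets that room, and Returns at greater levels go
unrecorded. The next Store abandons the counts that may have been spoiled, at
the cost of at most one new epoch. This epoch is charged to a copy that has
just left the reporting level, which is why epochs stay bounded.

Table~\ref{tab:rules} gives the rules, with actions executed in the order
listed. The following quantities are evaluated before a Store changes anything.
\begin{itemize}
\item $m=\min(\tp,d)$.
\item For $j\le m$, $K'_j=K_j-D$ if $j=\tp$, and $K'_j=K_j$ otherwise.
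\item $\spare(j)$ is the least slot $c\ne c_j$ with $K_j[c]=0$.
\end{itemize}
The action $\mathrm{Clear}(\ell)$ sets $(e_j,c_j):=(0,0)$ and $K_j:=0$ for all
$j>\ell$. It also sets $\tp:=d+1$ and $D:=0$.

\begin{table}[ht]
\caption{Transition Rules of the Scheme.}\label{tab:rules}
\centering\small
\begin{tabular}{|p{3in}|p{2.8in}|}
\hline
\textbf{Rule} & \textbf{Action}\\ \hline
\underline{\textbf{Fetch}} & $\cnt:=\cnt+1$\\ \hline
\underline{\textbf{Return}}\newline
let $j$ be the level of the copy\newline
let $s$ be its class, if $j\le d$
& $\cnt:=\cnt-1$\newline
if $j<\tp$, then $\tp:=j$ and $D:=0$\newline
if $j=\tp\le d$, then $D[s]:=D[s]+1$\\ \hline
\underline{\textbf{Store: Recycle}}\newline
\textbf{condition:} $|K'_j|<g$ for some $j\le m$\newline
let $\ell$ be the least such $j$, and $c=\spare(\ell)$\newline
let $a=\cnt-\sum_{j\le\ell}|K'_j|$
& $K_j:=K'_j$ for all $j\le\ell$\newline
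$K_\ell[c_\ell]:=a$\newline
$c_\ell:=c$\newline
$\mathrm{Clear}(\ell)$\\ \hline
\underline{\textbf{Store: NewEpoch}}\newline
\textbf{condition:} $|K'_j|\ge g$ for all $j\le m$\newline
let $\ell=m+1$\newline
let $a=\cnt-\sum_{j\le m}|K'_j|$
& $K_j:=K'_j$ for all $j\le m$\newline
$K_\ell:=0$, then $K_\ell[\bot]:=a$\newline
$e_\ell:=e_\ell+1$\newline
$\mathrm{Clear}(\ell)$\\ \hline
\end{tabular}
\end{table}

\section{Proof of Correctness}\label{sec:correct}

\begin{theorem}[Recycling]\label{thm:upper}
For every $1\le g\le N$, the rules of Table~\ref{tab:rules} form a timestamp
scheme with
\[
w=O\bigl((N/g)\log N\bigr)\qquad\text{and}\qquad r\le 2g+O(\log N).
\]
If $g\ge\log N$, then $wr=O(N\log N)$ and the ledger has $O(N)$ bits.
\end{theorem}

Taking $g=\lceil\sqrt{N\log N}\,\rceil$ gives the following consequence.

\begin{corollary}
Signal detection for $N$ readers can be solved with $2^{O(\sqrt{N\log N})}$
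blackboard values. In particular, the conjectured lower bound of $2^N$ fails
for all sufficiently large $N$.
\end{corollary}

We first describe what happens between Stores (Section~\ref{sec:basic}) and
then prove the invariants of the scheme (Section~\ref{sec:inv}).
Section~\ref{sec:sc} derives a coherence protocol.

\subsection{Basic Lemma}\label{sec:basic}

Let $C_j[s]$ be the actual number of copies of level $j$ and class $s$. A state
is \emph{settled} if it is the initial state or immediately follows a Store.
By the Fetch and Return rules, $\cnt$ is always the number of copies.

\begin{lemma}\label{lem:basic}
Suppose that $K_j=C_j$ for all $j$ in some settled state. Then, until the next
Store, $K'_j=C_j$ for all $j\le m$. Moreover, $D\ne0$ exactly when $\tp\le d$.
\end{lemma}

\begin{proof}
Between Stores, $\wts$ is fixed, so no copy changes its level or class. A Fetch
creates a copy of level $d+1$. Thus $C_1,\dots,C_d$ change only through
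Returns.

By induction on the Returns, $\tp$ is the least level returned since the
settled state, or $d+1$ if nothing has been returned. If $\tp\le d$, then $D$
counts, by class, all the Returns at that level; otherwise $D=0$. So the levels
$j<\tp$ have lost no copies, and if $\tp\le d$, level $\tp$ has lost exactly
those counted by $D$.
\end{proof}

\subsection{Timestamp Invariants}\label{sec:inv}

\begin{definition}[Light Row]
A row is light if, after deleting the entry of $\bot$ and the entry of some
slot, the remaining entries sum to less than $g$.
\end{definition}

Decreasing entries preserves lightness. A light row has at most $g$ nonzero
slot entries.

\begin{lemma}\label{lem:inv}
Every Store is well defined, and the following invariants hold in every settled
state.

\textbf{Invariant 1:} No copy has level $d+1$.

\textbf{Invariant 2:} For all $j\le d$, $K_j=C_j$ and this row is light.

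\textbf{Invariant 3:} For all $j\le d$, every copy of level at least $j$ has
epoch at most $e_j$ in its $j$th digit.

\textbf{Invariant 4:} $e_1=0$, and $e_{j+1}+|K_j|\le N$ for $1\le j<d$.
\end{lemma}

\begin{proof}
The invariants hold initially. Assume that they hold in a settled state, and
consider the next Store. Fetch and Return preserve Invariant~3, so it holds
just before this Store. Lemma~\ref{lem:basic} also applies at that point.

We first show that the Store is well defined. For Recycle, there are $g+1$
slots other than $c_\ell$, and at most $g$ of them are nonzero in $K_\ell$. So
$\spare(\ell)$ exists. For NewEpoch, each of the levels $1,\dots,m$ contains at
least $g$ copies. Hence $mg\le N<dg$, which gives $m=\tp<d$ and $\ell\le d$.

Next, the new $\ell$th digit of $\wts$ differs from the $\ell$th digit of every
copy that had level at least $\ell$. For NewEpoch, this follows from
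Invariant~3. For Recycle, the new digit is $(e_\ell,c)$. A copy of level
greater than $\ell$ has the old slot $c_\ell\ne c$. A copy of level $\ell$ with
digit $(e_\ell,c)$ would have class $c$, but
$C_\ell[c]=K'_\ell[c]\le K_\ell[c]=0$. The digits before position $\ell$ do
not change, so the Store has the following effect:
\begin{quote}
$(*)$ Copies of level less than $\ell$ keep their level and class. All other
copies now have level exactly $\ell$.
\end{quote}
This proves Invariant~1.

For Invariant~2, the rows $j<\ell$ are correct by Lemma~\ref{lem:basic} and
$(*)$. They are light because no entry has increased. The rows $j>\ell$ are
zero, as $(*)$ requires. It remains to consider row $\ell$.

Under Recycle, $e_\ell$ is unchanged, so the copies that already had level
$\ell$ keep their classes. There are fewer than $g$ of them. None has the old
slot $c_\ell$ as its class, since such a copy would have had a greater level.
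The $a$ copies that had greater levels all acquire this class. Under NewEpoch,
the $a$ copies that had level at least $\ell$ all acquire class $\bot$, by
Invariant~3. In both cases the new row $K_\ell$ is correct and light.

For Invariant~3, if $j\le\ell$, then the set of copies of level at least $j$ is
unchanged and $e_j$ has not decreased. If $j>\ell$, this set is now empty.

For Invariant~4, NewEpoch has $\ell\ge2$, so $e_1$ stays zero. If $j\ge\ell$,
then now $e_{j+1}=0$, and $|K_j|\le N$ by Invariant~2. If $j<\ell$, then
$|K_j|$ has not increased, and $e_{j+1}$ changes only under NewEpoch with
$j=\tp$. In that case $e_{j+1}$ grows by one while $|K_j|$ falls by $|D|\ge1$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper} Proof]
Invariant~1 is the requirement on a timestamp scheme. By Invariant~4, all
epochs lie in $\{0,\dots,N\}$, so $\wts$ takes at most
$\bigl((N+1)(g+2)\bigr)^d$ values.

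A light row with sum at most $N$ is determined by the deleted slot, the two
deleted entries, and $g+1$ entries with sum at most $g-1$. The number of such
rows is therefore at most
\[
(g+2)(N+1)^2\binom{2g}{g+1}\le L,\qquad\text{where } L=(g+2)(N+1)^2\,4^g.
\]
Every $K_j$ is such a row. So is $D$, which by Lemma~\ref{lem:basic} is either
zero or entrywise at most $K_{\tp}$. Hence $\rts$ takes at most $(N+1)(d+1)L$
values and the ledger takes at most $L^d$. Since $d\le2N/g$, the stated bounds
follow.
\end{proof}

For example, with $N=1024$ and $g=94$, these counts allow $w=183$ and $r=229$.
The line has $412$ bits, where the conjecture would require $1024$.

\subsection{Sequential Consistency}\label{sec:sc}

Tardis also compares timestamps across addresses. The standard technique of
validating earlier reads, as in the double collect of~\cite{snapshot}, makes
this unnecessary for correctness.

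\begin{proposition}\label{prop:sc}
Given a detector for each address, there is a sequentially consistent
write-through protocol for processors with one outstanding operation each, in
which the L2 sends only replies. If, from some time on, a processor only loads
from a fixed finite set of lines that are neither written nor evicted, then it
misses finitely often.
\end{proposition}

\begin{proof}
Each L1 copy has a bit saying whether it is \emph{leased}. A load hits if its
copy is leased. Otherwise it performs a Check and ends with a leased copy of
the current data. If it had no copy, or the answer was ``changed'', it also
cancels the processor's other leases. A store is performed at the L2 and
cancels all of the processor's leases. Call these two kinds of operation
\emph{cancelling}. The first operation of a processor is always cancelling.

For the analysis, let $\pts$ be the physical time at which the L2 served the
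processor's latest cancelling operation. We claim that every leased copy holds
the version that was current at time $\pts$. This is true just after a
cancelling operation. Now suppose that an ``unchanged'' answer leases a copy.
Its version was obtained by a cancelling operation no later than $\pts$ and is
still current, so it was current at time $\pts$.

Order all operations by their processor's $\pts$ on completion, breaking ties
by physical time as in~\cite{proof}. This order respects program order and
places each store at its time in the L2. By the claim, each load returns the
latest preceding store to its address.

Finally, once its lines are no longer written or evicted, a processor that only
loads suffers at most one more cancellation per line. Between cancellations it
misses at most once on each line.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that the product of the widths in Theorem~\ref{thm:upper} is optimal up
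to a factor of $O(\log N)$ (Section~\ref{sec:width}), and that evictions cannot
be silent (Section~\ref{sec:silent}).

\subsection{Timestamp Widths}\label{sec:width}

\begin{theorem}[Width Trade-off]\label{thm:lower}
Every timestamp scheme has $wr\ge N/4$, and hence $w+r\ge\sqrt N$. This holds
even if the ledger is unbounded and copies are only renewed, never evicted.
\end{theorem}

We will build many executions that the L2 cannot tell apart but that leave
different timestamps in the caches. Each additional $2r$ copies will multiply
our lower bound on the number of timestamps by $\sqrt2$.

We use Lov\'asz's form of the Kruskal--Katona
theorem~\cite[Problem 13.31]{lovasz}. For real $x$, write
$\binom xi=x(x-1)\cdots(x-i+1)/i!$. \emph{If a family of $k$-element sets has
at least $\binom xk$ members, where $x\ge k$, then for every $0\le i\le k$, at
least $\binom xi$ sets of size $i$ are contained in members of the family.}

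Let $k=2r$ and $x_j=k\,2^{j/2}$. The \emph{L2 state} consists of $\wts$, $\rts$
and the ledger. We write $\uplus$ for the union of multisets.

\begin{lemma}\label{lem:hide}
Take any reachable configuration and any set of $(j+1)k$ copies in it, called
the pool. There exist an L2 state $z$, a multiset $T$ of $jk$ timestamps, and a
family $\cF$ of at least $\binom{x_j}{k}$ sets of $k$ timestamps, with the
following property. For each $X\in\cF$, some sequence of Stores and renewals of
pool copies
\begin{enumerate}
\item ends in L2 state $z$, with the pool holding $X\uplus T$, and
\item issues every element of $X$ along the way.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, take the $k$ copies in turn, and for each
one perform a Store and then renew it. Each Store must avoid the timestamps of
the copies already renewed, so the $k$ new timestamps are distinct. They form
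the single member of $\cF$, and $T$ is empty.

Now let the pool have $(j+2)k$ copies. Set aside $k$ of them, with timestamps
$U$. Apply the induction hypothesis to the others, obtaining $z_1,T_1,\cF_1$.
For every $X_1\in\cF_1$ we can reach $z_1$ with the pool holding
$X_1\uplus T_1\uplus U$.

In one of these configurations, apply the hypothesis again to the $(j+1)k$
copies holding $T_1\uplus U$, obtaining $z_2,T_2,\cF_2$. The rules see only the
L2 state and the returned timestamps. The second collection of sequences can
therefore be run, with the same effect, after \emph{every} choice of $X_1$. So
for every pair $(X_1,X_2)\in\cF_1\times\cF_2$, we can reach $z_2$ with the pool
holding $X_1\uplus X_2\uplus T_2$.

Each element of $X_2$ is issued while the copies holding $X_1$ exist. Thus
$X_1\cap X_2=\emptyset$ for every pair, which means that $\bigcup\cF_1$ and
$\bigcup\cF_2$ are disjoint. Let $\mathcal G$ consist of all $k$-element
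subsets of the sets $X_1\cup X_2$. We count its members by the size $i$ of
their intersection with $\bigcup\cF_1$. Lov\'asz's theorem and Vandermonde's
identity give
\[
|\mathcal G|\ \ge\ \sum_{i=0}^k\binom{x_j}{i}\binom{x_j}{k-i}
\ =\ \binom{2x_j}{k}.
\]

For each $Y\in\mathcal G$, fix a pair with $Y\subseteq X_1\cup X_2$. Run its
sequence, and then renew the $k$ copies holding $(X_1\cup X_2)\setminus Y$. The
pool now holds $Y\uplus T$, where $T$ consists of $T_2$ and $k$ occurrences of
the $\wts$ of $z_2$. This multiset has size $(j+1)k$ and does not depend on
$Y$. Every element of $Y$ has been issued along the way.

The last renewals change nothing in the L2 except $\rts$, so at most $2^r$
final L2 states occur. Let $z$ be the most frequent one, and let $\cF$ consist
of the sets $Y$ that lead to it. Since $2x_j-i\ge\sqrt2\,(x_{j+1}-i)>0$ for
$0\le i<k$,
\[
|\cF|\ \ge\ 2^{-r}\binom{2x_j}{k}\ \ge\ 2^{-r}\,2^{k/2}\binom{x_{j+1}}{k}
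\ =\ \binom{x_{j+1}}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower} Proof]
If $N<k$, then $wr\ge r>N/2$. Otherwise, fetch $N$ copies and apply
Lemma~\ref{lem:hide} with $j=\lfloor N/k\rfloor-1$. There are only $2^w$
timestamps, so $\binom{2^w}{k}\ge\binom{x_j}{k}$, and therefore $2^w\ge x_j$.
As $k\ge2$,
\[
w\ \ge\ 1+\frac j2\ \ge\ 1+\frac{N/k-2}{2}\ =\ \frac N{4r}.
\]
Finally, $w+r\ge2\sqrt{wr}\ge\sqrt N$.
\end{proof}

\subsection{Silent Evictions}\label{sec:silent}

The Downgrade rule of Tardis lets an L1 drop a shared line without sending a
message. We model this by letting a sharer \emph{forget}: its record returns to
the initial value, nothing else changes, and its next Check counts as a first
Check. The following bound applies to all detectors. Its proof is a
cut-and-paste argument in the spirit of the bound for oblivious processes
in~\cite{signal}.

\begin{theorem}[Silent Evictions]\label{thm:silent}
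If a detector remains correct when sharers may forget at any time, then its
line has at least $2^{N/2}$ states.
\end{theorem}

\begin{proof}
For $P\subseteq\{1,\dots,N\}$, let $E_P$ be the execution that repeats the
following block forever. A Store occurs, the members of $P$ check in increasing
order, and they all forget. Associate with each block the pair of line states
after its Store and at its end. Choose for each $P$ a pair that occurs
infinitely often in $E_P$. It suffices to show that these $2^N$ pairs are
distinct.

Suppose that $P$ and $Q$ have the same pair $(\alpha,\beta)$ and that
$i\in Q\setminus P$. Take a block of $E_P$ with this pair. Replace its Checks
by those of $Q$, and let everyone except $i$ forget. All records have their
initial values at the start of a block, and Checks do not access the ledger. So
the line still passes from $\alpha$ to $\beta$.

The rest of $E_P$ does not involve $i$ and runs as before. In particular, a
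later block also ends in $\beta$. A Check by $i$ after the altered block must
answer ``unchanged''. If $i$ instead waits until after the later block, it must
answer ``changed''. The line and the record of $i$ are the same in both cases,
a contradiction.
\end{proof}

\section{Removing the Ledger}\label{sec:ledger}

When an address has a single writer, that writer can keep the ledger. When it
has many, we would like a Store to depend on the line alone. We now achieve
this by spreading the ledger over the records of the sharers, which are never
discarded.

\begin{theorem}[No Ledger]\label{thm:noledger}
There is a detector for $N$ sharers that has no ledger, and in which the line
and each record have $O(\sqrt{N\log N})$ bits.
\end{theorem}

The difficulty is that the sharers holding a piece of the ledger may never
check again. We first handle executions in which most sharers keep checking,
and then treat the general case by recursion. For $n$ sharers, put
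$n'=\lceil31n/32\rceil$.

\begin{definition}[Crowded Execution]
The Stores divide an execution into \emph{rounds}, each Store ending one round.
The execution is crowded if at least $n'$ distinct sharers check in every
completed round.
\end{definition}

We need two standard tools. For even $h$, a Reed--Solomon code~\cite{rs} over a
field with at least $h$ elements encodes $h/2$ symbols as $h$ symbols and
corrects up to $h/4$ wrong symbols. The Boyer--Moore vote~\cite{bm} processes a
stream using one candidate value and one counter, which never exceeds the
length of the stream. If some value makes up more than half of the stream, it
is the final candidate.

\begin{lemma}\label{lem:crowded}
For all sufficiently large $n$, there are rules for $n$ sharers that use no
ledger, use $O(\sqrt{n\log n})$ bits in the line and in each record, and answer
correctly in every crowded execution.
\end{lemma}

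\begin{proof}
We simulate the scheme of Theorem~\ref{thm:upper} for $n$ copies, with
$g=\lceil\sqrt{n\log n}\,\rceil$. Then $d=O(\sqrt{n/\log n})$, and a row fits
in $O(g)$ bits.

\textbf{Storage of rows.} Take a field whose size is a power of two in
$(n,2n]$. A row fits in $h/2$ field elements for some even $h=O(g/\log n)$, and
$h\le n$ for large $n$. Encode rows by the Reed--Solomon code of length $h$.
Split the sharers into $h$ committees, each of size at least
$\lfloor n/h\rfloor\ge n/(2h)$. For each of the $d$ rows, a member of committee
$p$ keeps one field element, intended to be symbol $p$ of that row. Initially
it keeps the symbols of the zero row.

\textbf{Answers.} Group the rounds into \emph{cycles} of $2d$ rounds. The line
holds $\wts$, $\rts$ and the index $q$ of the round within its cycle. The real
Store that ends a cycle also performs one simulated Store. A sharer records the
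pair $(\wts,q)$ at each Check, and answers ``changed'' if the pair differs from
its previous one. It also renews its simulated copy, or fetches one in its
first Check.

As long as the simulation is faithful, these answers are correct: a previous
Check in an earlier cycle gives a different $\wts$, and one in an earlier round
of the same cycle gives a different $q$. In particular, a sharer can recognize
its first Check of each round.

\textbf{The simulated Store.} By Table~\ref{tab:rules}, choosing the rule and
computing the new $\wts$ and $\rts$ require from the ledger only the values
$|K_j|$ and $\spare(j)$ for $j\le d$. The line holds these values in a
\emph{summary}. The simulated Store updates $\wts$ and $\rts$ immediately, but
postpones its changes to the ledger. It leaves in the line a \emph{memo}
containing the rule used, $\ell$, $a$, and the old values of $c_\ell$, $\tp$
and $D$. Each new row $K_j$ is determined by $j$, the old row $K_j$ and the
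memo. The initial memo says that nothing changes.

\textbf{Updating the rows.} Row $j$ is read in round $2j-1$ of each cycle and
written in round $2j$.
\begin{itemize}
\item In round $2j-1$, the line runs a fresh Boyer--Moore vote for each
committee. In its first Check of the round, a sharer submits its symbol of row
$j$ to its committee's vote. The Store ending the round decodes the $h$
candidates and applies the memo. It puts the resulting row in a buffer in the
line and updates entry $j$ of the summary.
\item In round $2j$, each sharer that checks replaces its symbol of row $j$ by
the appropriate symbol of the buffered row.
\end{itemize}
Suppose that every decoding recovers the row most recently written, or the zero
row in the first cycle. Then, by induction on cycles, the summary is up to date
at the end of each cycle, and the simulation is faithful.

\textbf{Decoding succeeds.} Consider the first decoding that fails, say for row
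$j$. Up to that point the simulation is faithful, so no sharer votes twice in a
round. Call a sharer \emph{good} if it checks in this reading round and, unless
this is the first cycle, also checked in the last writing round for row $j$.
Since the execution is crowded, at most $2(n-n')\le n/16$ sharers are not good.

Good sharers submit correct symbols. If more than half of a committee is good,
then more than half of its submitted symbols are correct, and so is its
candidate. A committee with a wrong candidate therefore contains at least
$n/(4h)$ sharers that are not good. There are at most $h/4$ such committees, so
the decoding succeeds, a contradiction.

\textbf{Space.} The field $\wts$, the index $q$, the summary and each record
take $O(d\log n)$ bits. The field $\rts$, the memo and the buffer take $O(g)$
bits, and the votes take $O(h\log n)$ bits. All of these are
$O(\sqrt{n\log n})$.
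\end{proof}

Let $S(n)$ be the least $s$ for which some detector for $n$ sharers has no
ledger and uses at most $s$ bits in the line and in each record.

\begin{lemma}\label{lem:rec}
For all sufficiently large $n$, $S(n)\le S(n')+O(\sqrt{n\log n})$.
\end{lemma}

\begin{proof}
We combine an \emph{outer} instance of Lemma~\ref{lem:crowded} with an
\emph{inner} detector for $n'$ sharers. The line holds the lines of both and a
counter $v$, initially zero. Each record holds an outer record, an inner record
and a \emph{rank}.

If $v\ge n'$, a Store performs an outer Store, sets $v:=0$, and resets the
inner line to its initial state. Otherwise it performs only an inner Store.

A Check begins with an outer Check and continues as follows.
\begin{enumerate}
\item If this is the sharer's first Check, or the outer answer is ``changed'',
the sharer increments $v$ and takes the new value as its rank. If the rank is
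at most $n'$, it adopts the identity and initial record of the inner sharer
with that number and performs an inner Check. In either case it answers
``changed''.
\item Otherwise, if its rank is at most $n'$, it performs an inner Check and
gives the inner answer.
\item Otherwise, it answers ``unchanged''.
\end{enumerate}

By induction on the events, the outer execution is crowded, its answers are
correct, and $v$ counts the distinct sharers that have checked in the current
outer round. Indeed, correct outer answers make case~1 occur exactly at a
sharer's first Check of the round, and a round ends only when $v\ge n'$.

The answer in case~1 is therefore correct. In the other two cases, the
sharer's previous Check lies in the current outer round. In case~3, $v$ has
exceeded $n'$ ever since that Check. Any Store would have ended the round, so
none has occurred.

For case~2, each rank is given out at most once per round. Within the round,
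the inner detector thus runs a legal execution from its initial configuration,
in which unassigned ranks are sharers that have not yet checked. This execution
contains every Store since the round began and every Check by our sharer in the
round. Hence the inner answer is correct.

The counter and the rank take $O(\log n)$ bits, which gives the bound.
\end{proof}

\begin{proof}[Theorem~\ref{thm:noledger} Proof]
Choose a constant $n_0\ge64$ such that Lemma~\ref{lem:rec} applies for
$n\ge n_0$. For $n<n_0$, use one bit per sharer in the line: a Store sets all
the bits, and a Check reads and clears the sharer's own. For $n\ge n_0$ we have
$n'\le63n/64$. Iterating Lemma~\ref{lem:rec} gives
\[
S(N)\ \le\ n_0+O\Bigl(\sqrt{N\log N}\,\sum_{i\ge0}(63/64)^{i/2}\Bigr)
\ =\ O(\sqrt{N\log N}).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

Renewal by comparing write timestamps is part of the original Tardis
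protocol~\cite{tardis}. That paper shortens timestamps by storing offsets from
a 64-bit base, which is assumed not to wrap. The correctness proof
in~\cite{proof} also excludes overflow.

The closest work is that of Ellen, Gelashvili, Woelfel and Zhu~\cite{signal}.
They prove that signal detection needs $\Omega(N^2)$ blackboard values in
general. They also prove that $2^N$ is the exact answer when the processes are
oblivious, or when the signaller always writes the same value. We know of no
earlier upper bound below $2^N$ for the unrestricted problem. In
Theorem~\ref{thm:noledger} the signaller has no memory, but the readers do and
the value written varies, so neither restricted bound applies.

Aghazadeh and Woelfel~\cite{aba} study the number of bounded base objects and
steps needed to detect intervening writes. We instead measure the width of one
atomically updated object. Israeli and Li~\cite{il} show that bounded
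timestamps need $\Omega(N)$ bits if the order of two live timestamps must be
determined by those two alone. Our timestamps need only differ from the current
one.

Building a fresh name digit by digit, while reusing one small workspace, is an
idea from Stoeckl's deterministic algorithm for finding an item missing from a
stream~\cite{stoeckl}. His upper and lower bounds also have square-root terms.
There the stream has bounded length and items are never released. Here the
execution is infinite, so names must be reclaimed although most Returns may go
unrecorded. The epochs and Invariant~4 make this possible. Reference counting
goes back to Collins~\cite{collins}, and Section~\ref{sec:ledger} uses
information dispersal in the manner of Rabin~\cite{rabin}.

\section{Conclusion}\label{sec:conclusion}

For timestamp schemes with a ledger and reported evictions, the least product
of the two widths lies between $N/4$ and $O(N\log N)$. Signal detection can be
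solved with $O(\sqrt{N\log N})$ shared bits, even by a signaller without
memory. We have not closed the logarithmic gap, and we do not know whether a
timestamp scheme of sublinear width can do without a ledger. It also remains
open whether the $\sqrt N$ lower bound extends from timestamp schemes to all
detectors.

\end{document}
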